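# Positive Definite Gaussian Graphical Regression in Polynomial Time Needs Order $s^2\log p$ Samples Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical regression models the precision matrix of $p$ responses as an affine function of $q$ covariates. The natural parametrization makes the fit convex, but the fitted matrix need not be positive definite, in which case it defines no distribution. We find the sample size needed to compute a consistent fit that is positive definite at all covariate values. We assume independent bounded covariates, at most $s$ nonzero coefficients per node, true eigenvalues in $[1/\Lambda,\Lambda]$ on the covariate cube, and moment bounds on the design. Without a limit on computation, $n\gg s\log(pq)$ samples suffice. The nodewise lasso is itself positive definite once $n\gtrsim s^2\log(pq)$.

Our main result is that this quadratic scaling is necessary in polynomial time. Let $\Lambda$ be a sufficiently large constant, let $p\le q\le p^{O(1)}$, and let $s$ lie between a large constant and $p^{1/10}$. If $n\le c\,s^2\log p$, no polynomial-time estimator is both uniformly consistent and positive definite on the cube, unless NP = RP. With constants depending on the degree, this remains true if the estimator may return any matrix polynomial of fixed degree. Conversely, the gap disappears if NP = RP.

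## 1 Introduction

A Gaussian graphical model encodes conditional independence in the zeros of a precision matrix. In co-expression quantitative trait locus (eQTL) studies, this matrix may change with a subject's genotype. For responses $\boldsymbol X\in\mathbb R^p$ and covariates $\boldsymbol U\in[-1,1]^q$, Zhang and Li (2023) proposed the model

$$\boldsymbol X\mid \boldsymbol U=\mathbf u\sim N\big(\boldsymbol\mu(\mathbf u),\mathbf B(\mathbf u)^{-1}\big),\qquad \mathbf B(\mathbf u)=\mathbf B_0+\sum_{h=1}^q u_h\mathbf B_h, \tag{1}$$

with sparse symmetric $\mathbf B_h$ and a linear mean. Liu and Yu (2024) made the natural parameter linear instead, which turns each nodewise regression into a convex problem. Their Assumption 4 requires $s\sqrt{\log(pq)}=o(\sqrt n)$, where $s$ is the number of nonzero coefficients at a node.

Convexity leaves one part of the problem open. An estimate $\hat{\mathbf B}$ specifies a model only if $\hat{\mathbf B}(\mathbf u)$ is positive definite. Under the natural parametrization, even the fitted mean is obtained by inverting this matrix, a difficulty noted in the revised version of Liu and Yu (2024). Existing remedies for (1) use sufficient conditions. Zhang and Li (2023) rescale towards diagonal dominance, and Wang and Gao (2025) use nonnegative combinations of positive definite matrices. Wang et al. (2022) leave the constraint to future work. Without covariates, positive definiteness can be imposed by an efficient convex program (see, e.g., Xue et al., 2012). With covariates the constraint set is still convex, so one might expect the same.

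In this work we show that the constraint raises the sample size needed by efficient methods from order at most $s\log(pq)$ to order $s^2\log(pq)$, unless NP = RP. The result is a worst-case statement over models whose eigenvalues lie in $[1/\Lambda,\Lambda]$ for a large constant $\Lambda$. It holds for $p\le q\le p^{O(1)}$ and $s_0\le s\le p^{1/10}$, where $s_0$ is a constant. In this regime, the scaling assumed by Liu and Yu is, up to constants, the computational threshold for returning a model of the form (1).

Section 2 formulates the problem, and Section 3 defines two benchmark estimators. Section 4 states the results and compares them with earlier computational lower bounds. Section 5 discusses their limits. Proofs are in Section S1.

## 2 Positive Definiteness in Covariate-adjusted Graphical Models

As in both papers above, the diagonal of $\mathbf B_h$ is zero for $h\ge1$. We write $\Omega_{jj}=[\mathbf B_0]_{jj}$. The natural parametrization takes

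$$\boldsymbol\mu(\mathbf u)=\mathbf B(\mathbf u)^{-1}\operatorname{diag}(\mathbf B_0)\,\boldsymbol\Gamma\mathbf u,\qquad \boldsymbol\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_p)^\top. \tag{2}$$

With $U_0=1$ and $\beta_{jkh}=-[\mathbf B_h]_{jk}/\Omega_{jj}$, this gives

$$X_j=\boldsymbol U^\top\boldsymbol\gamma_j+\sum_{k\ne j}\sum_{h=0}^q\beta_{jkh}U_hX_k+\varepsilon_j, \tag{3}$$

where $\varepsilon_j\sim N(0,1/\Omega_{jj})$ is independent of the regressors.

We call $\hat{\mathbf B}$ *valid* if $\hat{\mathbf B}(\mathbf u)\succ0$ for every $\mathbf u\in[-1,1]^q$. For binary genotypes, this says that every genotype is assigned a Gaussian distribution.

One might seek validity by leaving the affine model, for instance by multiplying affine Cholesky factors. Our lower bound therefore allows estimates *of degree $d$*,

$$\hat{\mathbf B}(\mathbf u)=\sum_{I\subset[q],\,|I|\le d}\hat{\mathbf B}_I\prod_{h\in I}u_h,$$

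with symmetric coefficients that may be dense and may have nonzero diagonals. On $\{\pm1\}^q$, every symmetric matrix polynomial of degree at most $d$ has this form.

We put $\|\hat{\mathbf B}\|^2=\sum_I\|\hat{\mathbf B}_I\|_F^2$ and use the average nodewise squared error

$$\operatorname{Err}(\hat{\mathbf B},\mathbf B)=\frac1p\|\hat{\mathbf B}-\mathbf B\|^2.$$

For $\boldsymbol U$ uniform on $\{\pm1\}^q$, this equals $p^{-1}\mathbb E_{\boldsymbol U}\|\hat{\mathbf B}(\boldsymbol U)-\mathbf B(\boldsymbol U)\|_F^2$.

## 3 Estimation

We observe $n$ independent copies of $(\boldsymbol U,\boldsymbol X)$. A *polynomial-time estimator* is a randomized algorithm that reads the data to polynomially many bits and runs in time polynomial in $n,p,q$. Errors from rounding, convex optimization and Gaussian sampling can be made exponentially small, and we suppress them.

Let $\mathbf x_j$ and $\mathbf W_j$ be the response vector and design matrix of (3). For each $j$, compute the lasso

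$$(\hat{\boldsymbol\gamma}_j,\hat{\boldsymbol\beta}_j)\in\arg\min_{\mathbf v}\ \frac1{2n}\|\mathbf x_j-\mathbf W_j\mathbf v\|_2^2+\lambda\|\mathbf v\|_1. \tag{4}$$

Let $\hat\Omega_{jj}$ be the reciprocal of the mean squared residual, truncated to $[1/\Lambda,\Lambda]$, where $\Lambda$ is the constant in the assumptions below. The estimator $\hat{\mathbf B}^{\rm las}$ has diagonal entries $\hat\Omega_{jj}$. Its $(j,k,h)$ coefficient is whichever of $-\hat\Omega_{jj}\hat\beta_{jkh}$ and $-\hat\Omega_{kk}\hat\beta_{kjh}$ is smaller in absolute value, with ties broken symmetrically. This is essentially the and-rule estimator of Liu and Yu (2024) without the group penalty.

Let $\mathcal K$ be the convex set of affine symmetric matrix functions with constant diagonal whose eigenvalues lie in $[1/(2\Lambda),2\Lambda]$ throughout the cube. Our second estimator, $\hat{\mathbf B}^{\rm proj}$, is the projection of $\hat{\mathbf B}^{\rm las}$ onto $\mathcal K$ in the norm $\|\cdot\|$. It is always valid, but its definition imposes constraints at all $2^q$ vertices of the cube.

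## 4 Theoretical Properties

Fix an integer $\Lambda\ge4$, and let $p,q\ge2$. We write $\mathcal P(p,q,s,\Lambda)$ for the laws given by (1) and (2) that satisfy the following assumptions.

**Assumption 1.** *The covariates are independent, take values in $[-1,1]$, and have mean zero and variance at least $1/\Lambda$.*

**Assumption 2.** *For every $\mathbf u\in[-1,1]^q$, the eigenvalues of $\mathbf B(\mathbf u)$ lie in $[1/\Lambda,\Lambda]$.*

**Assumption 3.** *The entries of $\boldsymbol W=(\boldsymbol U,\boldsymbol X,\boldsymbol U\otimes\boldsymbol X)$ have sub-Gaussian norm at most $\Lambda$, and $\mathbb E\,\boldsymbol W\boldsymbol W^\top\preceq\Lambda\mathbf I$.*

**Assumption 4.** *For each $j$, the vector $(\boldsymbol\gamma_j,\boldsymbol\beta_j)$ has at most $s$ nonzero entries.*

Assumption 3 corresponds to the upper bounds in Assumptions 2 and 3 of Liu and Yu (2024). It follows from our first two assumptions when $\boldsymbol\Gamma=\mathbf 0$. Independence of the covariates is more than they assume.

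The first theorem supplies the benchmarks and is proved by standard methods.

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $\Lambda$, with the following property. Suppose that Assumptions 1–4 hold, $\lambda=C_1\sqrt{\log(pq)/n}$ and $n\ge C_2s\log(pq)$. Then, with probability at least $1-1/(pq)$,*

$$\operatorname{Err}(\hat{\mathbf B}^{\rm proj},\mathbf B)\le\operatorname{Err}(\hat{\mathbf B}^{\rm las},\mathbf B)\le C_2\frac{s\log(pq)}n$$

*and*

$$\sup_{\|\mathbf u\|_\infty\le1}\|\hat{\mathbf B}^{\rm las}(\mathbf u)-\mathbf B(\mathbf u)\|_{\rm op}\le C_2\,s\sqrt{\frac{\log(pq)}n}.$$

*On this event, $\hat{\mathbf B}^{\rm las}$ is valid if $n>(\Lambda C_2)^2s^2\log(pq)$.*

For the main result, let $q,s,n$ be functions of $p$, computable in time polynomial in $p$, with

$$p\le q\le p^{O(1)},\qquad s_0\le s\le p^{1/10}. \tag{5}$$

Recall that NP = RP means that satisfiability can be decided in randomized polynomial time.

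**Theorem 2.** *For each integer $d\ge1$ there are positive constants $c_0,s_0,\Lambda_0$, depending only on $d$, with the following property. Assume (5) and*

$$n\le c_0\,s^2\log p.$$

*Suppose that a polynomial-time estimator $\hat{\mathbf B}$ of degree $d$ satisfies*

$$\mathbb P\Big(\operatorname{Err}(\hat{\mathbf B},\mathbf B)\le c_0,\ \text{ and }\ \hat{\mathbf B}(\mathbf u)\succeq0\text{ whenever }\|\mathbf u\|_\infty\le1-c_0\Big)\ge\frac12 \tag{6}$$

*for all large $p$ and every law in $\mathcal P(p,q,s,\Lambda_0)$ with $\boldsymbol\Gamma=\mathbf 0$ and $\boldsymbol U$ uniform on $\{\pm1\}^q$. Then* NP = RP.

The hard instances have mean zero, so the theorem also applies to the parametrization of Zhang and Li (2023). They satisfy Assumptions 1–3 of Liu and Yu (2024).

Call an affine estimator *successful* if, uniformly over $\mathcal P(p,q,s,\Lambda)$, it is valid with probability tending to one and its error tends to zero in probability.

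**Corollary 1.** *Take $d=1$ and fix $\Lambda\ge\Lambda_0$. Assume (5) and $s\log(pq)=o(n)$.*

1. *A successful estimator exists.*
2. *If $n>(\Lambda C_2)^2s^2\log(pq)$, a successful polynomial-time estimator exists.*
3. *If $n\le c_0s^2\log p$, a successful polynomial-time estimator exists if and only if* NP = RP.

Since $\log(pq)\asymp\log p$ under (5), the thresholds in parts 2 and 3 agree up to a constant.

Failure of validity affects more than a few extreme genotypes. It affects a fixed fraction of a population that differs from the sampled one only in its allele frequencies.

**Corollary 2.** *Assume* NP ≠ RP*, (5) and $n\le c_0s^2\log p$, and fix a polynomial-time estimator of degree $d$. For infinitely many $p$ there is a law in $\mathcal P(p,q,s,\Lambda_0)$ under which, with probability at least $1/2$, one of the following occurs.*

1. *The error exceeds $c_0$.*
2. *For some population of independent $\pm1$ covariates with frequencies in $[c_0/2,1-c_0/2]$, the fitted matrix has a negative eigenvalue for at least a fraction $(c_0/18)^d/4$ of subjects.*

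Deciding whether a given affine matrix function is positive semidefinite on a cube is the *matrix cube problem*, which is NP-hard (Nemirovski, 1993; Ben-Tal and Nemirovski, 2002). This does not imply Theorem 2. An estimator need not check its output, and above the threshold the lasso is valid without any check.

Gaps between $s$ and $s^2$ samples are usually derived from average-case conjectures such as planted clique (Berthet and Rigollet, 2013). Worst-case hardness caused by a restriction on the output goes back to Pitt and Valiant (1988). Zhang et al. (2014) obtained such a gap for sparse regression, using an ill-conditioned design and the nonconvex requirement of a sparse output. Here the condition number is bounded and the requirement is convex. Chandrasekaran and Jordan (2013) studied the sample cost of replacing an intractable convex set by particular relaxations. Theorem 2 covers all efficient algorithms.

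The closest argument is that of Blanc et al. (2025), who derive sample–time tradeoffs from NP-hardness for concept classes built for that purpose. We share two ideas with them. A satisfying assignment is encoded in the target, and the algorithm is fed data from outside the class that a small sample cannot expose. Hiding many entries of size $1/s$ is familiar from spectral-norm lower bounds (Cai et al., 2016).

Our proof starts from a formula with one satisfying assignment. From it we build a bounded-degree function $\mathbf V$ that loses positive definiteness only at covariate values, and in directions, that encode the assignment. Many small entries, with signs determined by the assignment, repair $\mathbf V$. Below the threshold these signs are statistically invisible, so the data can be simulated without them. An estimator that returns a valid function near $\mathbf V$ must supply its own repair, and we decode the assignment from that repair.

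## 5 Discussion

In the regime (5), and for a large enough eigenvalue bound, any two of consistency, validity and polynomial time can be had with $n\gg s\log(pq)$. Having all three requires order $s^2\log(pq)$ samples, unless NP = RP.

The theorem leaves room for weaker goals. Positive definiteness at polynomially many specified covariate values can be imposed by semidefinite programming. One can also truncate the eigenvalues of $\hat{\mathbf B}^{\rm las}(\mathbf u)$ separately for each subject. This is fast and accurate, but the result is in general neither a model of the form (1) nor a polynomial of bounded degree.

Our $\Lambda_0$ is very large and our $c_0$ is very small, so the result concerns scaling and does not predict behavior at a particular sample size. We do not know whether the threshold persists when all true precision matrices are close to the identity.

# Supplemental Materials

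## S1 Proofs

We use five published results.

**Lemma 1** (Mendelson, 2015; Tropp, 2015, Proposition 5.1). *Let $\boldsymbol W_1,\dots,\boldsymbol W_n$ be i.i.d., with $\mathbb P(|\langle\boldsymbol W_1,\mathbf v\rangle|\ge2\xi)\ge\pi_0$ for all $\mathbf v$ in a set $\mathcal C$. Let $\epsilon_i$ be independent uniform signs. With probability at least $1-e^{-n\pi_0^2/8}$,*

$$\inf_{\mathbf v\in\mathcal C}\Big(\sum_i\langle\boldsymbol W_i,\mathbf v\rangle^2\Big)^{1/2}\ge\frac{\xi\pi_0\sqrt n}2-2\,\mathbb E\sup_{\mathbf v\in\mathcal C}\Big\langle\mathbf v,\frac1{\sqrt n}\sum_i\epsilon_i\boldsymbol W_i\Big\rangle.$$

**Lemma 2** (Valiant and Vazirani, 1986). *Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Then* NP = RP.

**Lemma 3** (Håstad, 2001). *For each $\eta>0$ there is a polynomial-time map from Boolean formulas to lists of terms $\pm\pi_a\pi_b\pi_c$ in $\pm1$ variables with the following property. The maximum of the average of the terms is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

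**Lemma 4** (Goldreich and Levin, 1989). *Given $\gamma>0$ and query access to $\Phi:\mathbb F_2^N\to\{\pm1\}$, one can compute in randomized time polynomial in $N$ and $1/\gamma$ a list that, with probability at least $1/2$, contains every $w$ with $|\mathbb E_r\Phi(r)(-1)^{\langle r,w\rangle}|\ge\gamma$.*

**Lemma 5** (Lubotzky et al., 1988). *For every large prime $\ell\equiv1\pmod4$, one can construct in time polynomial in $\ell$ a simple $6$-regular graph on $\ell(\ell^2-1)$ or $\ell(\ell^2-1)/2$ vertices. Its second largest adjacency eigenvalue is at most $2\sqrt5$, and its girth tends to infinity with $\ell$.*

The next lemma shows that the sign of a small entry at a random position is hard to detect, whatever the surrounding model. Let $\mathbf E_{jk}$ have ones at $(j,k)$ and $(k,j)$ and zeros elsewhere.

**Lemma 6.** *Let $J_1,J_2\subset[p]$ be disjoint, let $\mathcal G\subset\{\pm1\}^q$, and suppose $\boldsymbol\Omega(\mathbf u)\succeq\lambda_0\mathbf I$ for $\mathbf u\in\mathcal G$. Let $0<\theta\le\lambda_0/4$. For $(j,k,h)\in J_1\times J_2\times[q]$, define $P^\pm_{jkh}$ as follows: $\boldsymbol U$ is uniform on $\{\pm1\}^q$, and $\boldsymbol X$ is centered Gaussian with precision $\boldsymbol\Omega(\boldsymbol U)\pm\theta U_h\mathbf E_{jk}$ if $\boldsymbol U\in\mathcal G$, and precision $\mathbf I$ otherwise. For every real array $\mathbf c$,*

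$$\Big\|\sum_{j,k,h}c_{jkh}\big\{(P^+_{jkh})^{\otimes n}-(P^-_{jkh})^{\otimes n}\big\}\Big\|_{\rm TV}\le Cn\theta\,e^{Cn\theta^2}\|\mathbf c\|_2,$$

*where $C$ depends only on $\lambda_0$.*

*Proof.* First fix $\mathbf u\in\mathcal G$, and write $\boldsymbol\Omega=\boldsymbol\Omega(\mathbf u)$ and $\boldsymbol\Sigma=\boldsymbol\Omega^{-1}$. Let $f^\pm_{jk}$ be the likelihood ratio of precision $\boldsymbol\Omega\pm\theta\mathbf E_{jk}$ to precision $\boldsymbol\Omega$. We claim that, in $L^2$ of the reference law,

$$\|f^\pm_{jk}\|_2^2\le1+C\theta^2,\qquad\Big\|\sum_{j,k}c_{jk}(f^+_{jk}-f^-_{jk})\Big\|_2^2\le C\theta^2\sum_{j,k}c_{jk}^2. \tag{S1}$$

Under the perturbed law, $\boldsymbol\Omega\boldsymbol X$ has covariance $\boldsymbol\Omega+\mathbf K^\pm$, where

$$\mathbf K^\pm=\sum_{i\ge1}(\mp\theta)^i\,\mathbf E_{jk}(\boldsymbol\Sigma\mathbf E_{jk})^{i-1}.$$

This matrix is supported on $\{j,k\}^2$, depends only on that block of $\boldsymbol\Sigma$, and has norm at most $2\theta$. Only odd $i$ contribute to $\mathbf K^+-\mathbf K^-$. Those terms would have zero diagonal if $\Sigma_{jk}$ were zero. Setting $\Sigma_{jk}$ to zero changes the $i$-th term by at most $(i-1)\theta^i\lambda_0^{2-i}|\Sigma_{jk}|$ in norm. Hence the diagonal entries of $\mathbf K^+-\mathbf K^-$ are at most $C\theta|\Sigma_{jk}|$ in absolute value.

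Let $\tilde f^\pm_{jk}$ be the likelihood ratio of $N(0,\lambda_0\mathbf I+\mathbf K^\pm)$ to $N(0,\lambda_0\mathbf I)$. Adding independent $N(0,\boldsymbol\Omega-\lambda_0\mathbf I)$ noise turns these laws into the laws of $\boldsymbol\Omega\boldsymbol X$. Thus one conditional expectation operator maps every $\tilde f^\pm_{jk}$ to $f^\pm_{jk}$. It contracts $L^2$, so it suffices to prove (S1) for $\tilde f$.

Gaussian integration shows that the inner product of two such ratios, with perturbations $\mathbf K$ and $\mathbf K'$, is $\det(\mathbf I-\mathbf K\mathbf K'/\lambda_0^2)^{-1/2}$. This gives the first bound in (S1), and also $\|\tilde f^+_{jk}-\tilde f^-_{jk}\|_2\le C\theta$. In one dimension, it shows that the ratios for variance perturbations $|v|,|v'|\le\lambda_0/2$ have squared distance

$$\sum_{i\ge1}\binom{2i}i(2\lambda_0)^{-2i}(v^i-v'^i)^2\le C(v-v')^2.$$

The reference coordinates are now independent, and $\tilde f^+_{jk}-\tilde f^-_{jk}$ is a centered function of coordinates $j$ and $k$. Split it into its conditional expectation given coordinate $j$, its conditional expectation given coordinate $k$, and a remainder. The first two parts have norm at most $C\theta|\Sigma_{jk}|$. The remainders are mutually orthogonal, are orthogonal to all functions of one coordinate, and have norm at most $C\theta$. The squared norm in (S1) is therefore at most

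$$C\theta^2\Big\{\sum_j\Big(\sum_k|c_{jk}\Sigma_{jk}|\Big)^2+\sum_k\Big(\sum_j|c_{jk}\Sigma_{jk}|\Big)^2+\sum_{j,k}c_{jk}^2\Big\}.$$

Each row of $\boldsymbol\Sigma$ has Euclidean norm at most $1/\lambda_0$, so Cauchy–Schwarz proves (S1).

Now let $F^\pm_{jkh}$ be the likelihood ratio of $P^\pm_{jkh}$ to the law with $\theta=0$. Then $F^+_{jkh}-F^-_{jkh}$ equals $U_h(f^+_{jk}-f^-_{jk})$ on $\mathcal G$ and zero elsewhere. Conditioning on $\boldsymbol U$ in (S1) gives

$$\Big\|\sum c_{jkh}(F^+_{jkh}-F^-_{jkh})\Big\|_2^2\le C\theta^2\sum_{j,k}\mathbb E\Big(\sum_hc_{jkh}U_h\Big)^2=C\theta^2\|\mathbf c\|_2^2. \tag{S2}$$

Finally, telescope each difference of $n$-fold products into $n$ terms. In the $i$-th term, observation $i$ contributes $F^+-F^-$, and every other observation contributes $F^+$ or $F^-$. Apply (S2) conditionally on those other observations, and then the first bound in (S1). After summing over $(j,k,h)$, the $i$-th term has squared norm at most $C\theta^2(1+C\theta^2)^{n-1}\|\mathbf c\|_2^2$. Sum the $n$ norms and bound $L^1$ by $L^2$. □

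### S1.1 Proof of Theorem 1

Here $c$ and $C$ denote positive constants depending only on $\Lambda$. Put $r_n=\sqrt{s\log(pq)/n}$.

**Step 1.** We bound the nodewise errors. A unit linear combination of the regressors in (3) has the form

$$Z=\mathbf g^\top\boldsymbol U+\mathbf b(\boldsymbol U)^\top\boldsymbol X_{-j},\qquad\mathbf b(\mathbf u)=\mathbf b_0+\sum_hu_h\mathbf b_h,\qquad\|\mathbf g\|_2^2+\|\mathbf b\|_2^2=1.$$

By Assumption 1, $\mathbb E\|\mathbf b(\boldsymbol U)\|_2^2\ge\|\mathbf b\|_2^2/\Lambda$ and $\mathbb E\|\mathbf b(\boldsymbol U)\|_2^4\le C\|\mathbf b\|_2^4$. Given $\boldsymbol U$, the variable $Z$ is Gaussian with variance at least $\|\mathbf b(\boldsymbol U)\|_2^2/\Lambda$. The Paley–Zygmund inequality therefore gives $\mathbb P(|Z|\ge c\|\mathbf b\|_2)\ge c$.

The same inequality gives $\mathbb P(|\mathbf g^\top\boldsymbol U|\ge c\|\mathbf g\|_2)\ge c$. By Assumption 3 and Chebyshev's inequality, $\mathbb P(|Z|\ge c\|\mathbf g\|_2-C\|\mathbf b\|_2)\ge c/2$. At least one of the two thresholds is bounded below, so $\mathbb P(|Z|\ge c)\ge c$ uniformly.

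Apply Lemma 1 to $\mathcal C=\{\|\mathbf v\|_2=1,\ \|\mathbf v\|_1\le4\sqrt s\}$. The expected supremum is at most $C\sqrt{s\log(pq)}$. Hence $\|\mathbf W_j\mathbf v\|_2^2\ge cn$ on $\mathcal C$, with probability at least $1-e^{-cn}$. Bernstein's inequality also gives

$$\|\mathbf W_j^\top\boldsymbol\varepsilon_j/n\|_\infty\le\lambda/2,\qquad\big|\|\boldsymbol\varepsilon_j\|_2^2/n-1/\Omega_{jj}\big|\le\lambda.$$

For large $C_1$ and then large $C_2$, all these bounds hold for all $j$ with probability at least $1-1/(pq)$.

Let $\mathbf v$ be the error of (4) and $S$ the true support. As in Bickel et al. (2009), optimality gives

$$\|\mathbf W_j\mathbf v\|_2^2/n\le3\lambda\|\mathbf v_S\|_1-\lambda\|\mathbf v_{S^c}\|_1.$$

Thus $\|\mathbf v\|_1\le4\sqrt s\|\mathbf v\|_2$, $\|\mathbf v\|_2\le Cr_n$ and $\|\mathbf W_j\mathbf v\|_2\le C\sqrt n\,r_n$. It follows that $|\hat\Omega_{jj}-\Omega_{jj}|\le Cr_n$.

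Every row of $\mathbf B(\boldsymbol U)$ has norm at most $\Lambda$, so Assumption 1 gives $\|\boldsymbol\beta_j\|_2\le C$. For each $j$, the errors $\Delta_{jkh}=-\hat\Omega_{jj}\hat\beta_{jkh}-[\mathbf B_h]_{jk}$, $k\ne j$, therefore satisfy

$$\sum_{k,h}\Delta_{jkh}^2\le Cr_n^2,\qquad\sum_{k,h}|\Delta_{jkh}|\le C\sqrt s\,r_n.$$

**Step 2.** After symmetrization, each off-diagonal error is $\Delta_{jkh}$ or $\Delta_{kjh}$. This gives the bound on $\operatorname{Err}$. Since $\mathbf B\in\mathcal K$, projection cannot increase it.

For the operator norm, consider first the coefficients outside the true support. There the and-rule error is at most $|\Delta_{jkh}|$. These coefficients contribute a symmetric matrix with absolute row sums at most $C\sqrt s\,r_n$.

The coefficients on the support contribute a matrix dominated entrywise by $\mathbf Q+\mathbf Q^\top$, where $Q_{jk}=\sum_{h:[\mathbf B_h]_{jk}\ne0}|\Delta_{jkh}|$ for $k\ne j$. By Cauchy–Schwarz and the symmetry of the support,

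$$\|\mathbf Q\mathbf x\|_2^2\le Cr_n^2\sum_j\ \sum_{k\ne j,\,h:\,[\mathbf B_h]_{jk}\ne0}x_k^2\le Csr_n^2\|\mathbf x\|_2^2.$$

The diagonal contributes at most $Cr_n$. This proves the operator norm bound, and validity follows from Assumption 2. □

### S1.2 Proof of Theorem 2

Let $\varphi$ be a formula with a unique satisfying assignment $w\in\mathbb F_2^N$. By Lemma 2, it suffices to find $w$ using the estimator. From now on $C$ denotes constants depending only on $d$. Set

$$L=3d+4,\qquad\delta_0=10^{-10},\qquad\eta=\delta_0/128,\qquad\alpha=10^{-8}.$$

Let $\mathbf P$ be the adjacency matrix of a path on $L-1$ vertices, and let $\mathbf G=(\mathbf I-\alpha\mathbf P)^{-1}$. Define

$$a=2\alpha^2G_{11},\qquad b=2\alpha^2G_{1,L-1},\qquad\rho=1-a-b(\tfrac12-\eta),\qquad\kappa=\frac{b\delta_0}8,\qquad\lambda_0=\frac\kappa{24}.$$

The entries of $\mathbf G$ are positive and $\|\mathbf G\|_{\rm op}\le2$. Hence $0<b\le\eta/128$ and $1/2\le\rho\le1$. We take $\Lambda_0=\lceil1/\lambda_0\rceil$. The constant $c_0$ will be chosen small in terms of these constants, and $s_0=1/c_0$.

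**Step 1.** We construct the affine function $\mathbf V$.

*The graph.* Take a graph from Lemma 5 with $\ell\equiv1\pmod8$, so that its number of vertices $M$ is divisible by 24. Choose $M$ polynomial in the size of $\varphi$, and large enough for the estimates below and for the girth to exceed $2d$. Such primes exist by the prime number theorem for arithmetic progressions. Set $p=LM^2$.

Let $\mathcal V$ and $\mathcal E$ be the vertices and edges of two disjoint copies of this graph, so $|\mathcal E|=6M$. We identify subsets of $\mathcal V$, including edges, with vectors in $\mathbb F_2^{\mathcal V}$.

The set $J$ of *core nodes* consists of the $M^2$ pairs with one vertex in each copy. For $\mathbf z\in\{\pm1\}^{\mathcal E}$, define the $J\times J$ matrix

$$A_{jk}(\mathbf z)=\begin{cases}z_{j+k}/12,&j+k\in\mathcal E,\\0,&\text{otherwise.}\end{cases}$$

This is a signed, normalized adjacency matrix of the Cartesian product of the two copies. Each $e\in\mathcal E$ labels exactly $M$ edges of the product. The matrix $\mathbf A(\mathbf 1)$ has top eigenvalue 1, with a constant eigenvector. Its second eigenvalue is at most $(1+\sqrt5/3)/2<7/8$.

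*The secret signs.* Let $R=(r_v)_{v\in\mathcal V}$ consist of independent uniform vectors in $\mathbb F_2^N$. For $Z\subset\mathcal V$, put

$$r_Z=\sum_{v\in Z}r_v,\qquad\sigma_Z=(-1)^{\langle r_Z,w\rangle}.$$

Write $\mathbf z^*=(\sigma_e)_{e\in\mathcal E}$ and $\boldsymbol\sigma=(\sigma_j)_{j\in J}$, and let $\bar{\boldsymbol\sigma}=\boldsymbol\sigma/M$, a unit vector. Then $\mathbf A(\mathbf z^*)=\operatorname{diag}(\boldsymbol\sigma)\mathbf A(\mathbf 1)\operatorname{diag}(\boldsymbol\sigma)$. Until the final step, $R$ is arbitrary and fixed.

*The tests.* For each $e\in\mathcal E$ and each sign, apply Lemma 3 with parameter $\eta/2$ to the formula

$$\varphi(w')\ \wedge\ \big\{(-1)^{\langle r_e,w'\rangle}=\pm1\big\}.$$

Use disjoint variables for different lists. Repeat each list cyclically to length $M/24$, and call its average $\Psi_e^\pm$. For large $M$, the repetition changes the average by at most $\eta/2$. Since $w$ is unique,

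$$\max\Psi_e^{\sigma_e}\ge1-\eta,\qquad\max\Psi_e^{-\sigma_e}\le\eta. \tag{S3}$$

The *tests of $e$* are the $M/6$ terms that make up $\Psi_e^+$, $z_e\Psi_e^+$, $\Psi_e^-$ and $-z_e\Psi_e^-$. Their average is $\Psi_e^{z_e}/2$. There are $M^2$ tests in all. Assign one to each core node $j$, in such a way that the edge $e(j)$ to which it belongs does not depend on $R$.

*The covariates.* Each $z_e$ is a covariate, and we regard $\mathcal E$ as a subset of $[q]$. Replace each variable of $\Psi_e^\pm$ by the product of $d+1$ further covariates, called its *shares*. These are taken from a block of $(d+1)M/4$ covariates reserved for $e$. In total we use at most $6M+3(d+1)M^2/2\le p\le q$ covariates.

The test $\chi_j(\mathbf u)$ of node $j$ is now a product of $L$ factors: $3(d+1)$ shares, and one factor of the form $\pm1$ or $\pm z_{e(j)}$. For $\mathbf u\in\{\pm1\}^q$, let $\bar\chi(\mathbf u)$ be the average of all tests, and let $\delta(\mathbf u)$ be the fraction of edges with $z_e\ne\sigma_e$. By (S3),

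$$\bar\chi(\mathbf u)\le\tfrac12\{1-\delta(\mathbf u)+\eta\}. \tag{S4}$$

*The matrix.* Give each core node $j$ its own $L-1$ *private nodes*, which form a cycle of length $L$ with $j$. The $p\times p$ matrix $\mathbf V(\mathbf u)$ has unit diagonal and core block $\mathbf I-\rho\mathbf A(\mathbf z)$. Its entries along the cycle of $j$ are $-\alpha$ times the $L$ factors of $\chi_j$. All other entries are zero.

Thus $\mathbf V$ is affine, has at most 14 off-diagonal coefficients per row, and is computable in polynomial time from $(\varphi,R)$.

**Step 2.** We show that $\mathbf V$ can fail only near $\mathbf z^*$ and $\bar{\boldsymbol\sigma}$. Precisely, let $\mathbf u\in\{\pm1\}^q$, and let $\mathbf H$ be a symmetric matrix supported on $J\times J$ with $\|\mathbf H\|_{\rm op}\le\kappa$. We claim that

$$\delta(\mathbf u)>\delta_0\quad\text{or}\quad\bar{\boldsymbol\sigma}^\top\mathbf H\bar{\boldsymbol\sigma}\ge3\kappa/8\qquad\Longrightarrow\qquad\mathbf V(\mathbf u)+\mathbf H\succeq\lambda_0\mathbf I. \tag{S5}$$

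The private block of each cycle is $\mathbf I-\alpha\mathbf P$ conjugated by a diagonal sign matrix. Eliminating it subtracts $a+b\chi_j(\mathbf u)$ from the diagonal entry of $j$. The Schur complement of $\mathbf V(\mathbf u)$ on $J$ is therefore

$$\mathbf S(\mathbf u)=\rho\{\mathbf I-\mathbf A(\mathbf z)\}+b\big\{(\tfrac12-\eta)\mathbf I-\operatorname{diag}(\chi_j(\mathbf u))\big\}. \tag{S6}$$

Given core coordinates $\mathbf x$, write $\mathbf C(\mathbf u)\mathbf x$ for the private coordinates that minimize the quadratic form. On the cycle of $j$, these equal $x_j$ times a vector of norm at most $2\sqrt2\alpha\le1$, which depends only on the entries along that cycle.

At a vector $(\mathbf x,\mathbf y)$, the quadratic form of $\mathbf V(\mathbf u)+\mathbf H$ is at least

$$\mathbf x^\top(\mathbf S+\mathbf H)\mathbf x+\tfrac12\|\mathbf y-\mathbf C\mathbf x\|_2^2.$$

Moreover, $\|(\mathbf x,\mathbf y)\|_2^2\le3\|\mathbf x\|_2^2+2\|\mathbf y-\mathbf C\mathbf x\|_2^2$. It thus suffices to prove $\mathbf S+\mathbf H\succeq(\kappa/8)\mathbf I$.

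We repeatedly use the inequality $|\mathbf x^\top\mathbf Q\mathbf x-\mathbf x'^\top\mathbf Q\mathbf x'|\le2\|\mathbf Q\|_{\rm op}\|\mathbf x-\mathbf x'\|_2$ for unit vectors. Fix a unit $\mathbf x\in\mathbb R^J$. Put $g=\mathbf x^\top\{\mathbf I-\mathbf A(\mathbf z)\}\mathbf x$ and $\delta=\delta(\mathbf u)$. With absolute values taken entrywise, the spectral gap gives

$$g\ge|\mathbf x|^\top\{\mathbf I-\mathbf A(\mathbf 1)\}|\mathbf x|\ge\tfrac1{16}\big\||\mathbf x|-\mathbf 1/M\big\|_2^2. \tag{S7}$$

Hence $\sum_j\chi_jx_j^2\le\bar\chi+8\sqrt g$. By (S4) and (S6),

$$\mathbf x^\top\mathbf S\mathbf x\ge\frac g2-8b\sqrt g+b\Big(\frac\delta2-\frac{3\eta}2\Big)\ge\frac g4+\frac{b\delta}2-\frac\kappa8. \tag{S8}$$

The last step uses $g/4-8b\sqrt g\ge-64b^2\ge-b\eta/2$ and $2b\eta=\kappa/8$.

If $g>\delta_0$ or $\delta>\delta_0$, then (S8) gives $\mathbf x^\top(\mathbf S+\mathbf H)\mathbf x\ge4\kappa-\kappa/8-\kappa\ge\kappa/8$.

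Otherwise $g,\delta\le\delta_0$, and the second hypothesis of (S5) holds. Let $\mathbf A'$ be the part of $\mathbf A(\mathbf 1)$ whose labels satisfy $z_e\ne\sigma_e$. Its norm is at most 1, and its quadratic form at $\mathbf 1/M$ equals $\delta$. By (S7),

$$\mathbf x^\top\{\mathbf I-\mathbf A(\mathbf z^*)\}\mathbf x\le g+2|\mathbf x|^\top\mathbf A'|\mathbf x|\le g+2\delta+16\sqrt g\le19\sqrt{\delta_0}.$$

The spectral gap of $\mathbf A(\mathbf z^*)$ now gives $\min_\pm\|\mathbf x\pm\bar{\boldsymbol\sigma}\|_2^2\le304\sqrt{\delta_0}<1/256$. Therefore $\mathbf x^\top\mathbf H\mathbf x\ge3\kappa/8-\kappa/8=\kappa/4$. Adding (S8) proves (S5).

**Step 3.** We repair $\mathbf V$ with small random entries. Put

$$\nu=s-14,\qquad m=M^2\nu/4,\qquad\theta=\kappa/\nu.$$

For large $s_0$ we have $\nu\ge s/2$ and $\theta\le\lambda_0/4$. Split $J$ into equal halves $J_1,J_2$ and give each node $\nu$ slots, so that each half has $2m$ slots. Independently in each half, draw $m$ slots without replacement. Call their owners $j_1,\dots,j_m\in J_1$ and $k_1,\dots,k_m\in J_2$. Independently, draw $e_1,\dots,e_m$ uniformly from $\mathcal E$ with replacement. For $\boldsymbol\tau\in\{\pm1\}^m$, define

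$$\mathbf H^{\boldsymbol\tau}(\mathbf u)=\theta\sum_{l=1}^m\tau_l\,z_{e_l}\mathbf E_{j_lk_l}.$$

On the cube, its absolute row sums, and hence its operator norm, are at most $\kappa$. The true model is

$$\mathbf B=\mathbf V+\mathbf H^{\boldsymbol\tau^*},\qquad\tau^*_l=\sigma_{j_l}\sigma_{k_l}\sigma_{e_l},$$

with $\boldsymbol\Gamma=\mathbf 0$ and uniform binary covariates.

Call the draw *good* if the triples $(j_l,k_l,e_l)$ are distinct and the empirical distribution of the $e_l$ is within $1/8$ of uniform in $\ell_1$. A triple repeats with probability at most $m^2(2/M^2)^2/(6M)=\nu^2/(24M)$. The expected $\ell_1$ distance is at most $\sqrt{6M/m}$. Both quantities tend to zero under (5), so the draw is good with probability $1-o(1)$.

For a good draw and $\mathbf u\in\{\pm1\}^q$ with $\delta(\mathbf u)\le\delta_0$,

$$\bar{\boldsymbol\sigma}^\top\mathbf H^{\boldsymbol\tau^*}(\mathbf u)\bar{\boldsymbol\sigma}=\frac\kappa{2m}\sum_l\sigma_{e_l}z_{e_l}\ge\frac\kappa2\Big(1-2\delta_0-\frac18\Big)\ge\frac{3\kappa}8.$$

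By (S5), $\mathbf B(\mathbf u)\succeq\lambda_0\mathbf I$ at every vertex of the cube, and hence throughout it. Row sums give $\mathbf B(\mathbf u)\preceq3\mathbf I$. Each row has at most $14+\nu=s$ off-diagonal coefficients. A good draw therefore yields a law in $\mathcal P(p,q,s,\Lambda_0)$, and

$$\|\mathbf B-\mathbf V\|^2=2m\theta^2\le p/s\le c_0p. \tag{S9}$$

**Step 4.** We simulate the data without knowing $w$. The simulator makes the draw of Step 3 but uses $\boldsymbol\tau=\mathbf 1$. For each observation it draws $\boldsymbol U$ uniformly. It then draws a centered Gaussian vector with precision $(\mathbf V+\mathbf H^{\mathbf 1})(\boldsymbol U)$ if that matrix is at least $\lambda_0\mathbf I$, and with precision $\mathbf I$ otherwise.

Let $\mathcal G=\{\mathbf u\in\{\pm1\}^q:\delta(\mathbf u)>\delta_0\}$. For $0\le l\le m$, let $Q_l$ be the law of the $n$ observations, averaged over the draw, in the following experiment. The signs are $(\tau_1^*,\dots,\tau_l^*,1,\dots,1)$, and the precision is $\mathbf V+\mathbf H^{\boldsymbol\tau}$ on $\mathcal G$ and $\mathbf I$ elsewhere. This is well defined by (S5).

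By Hoeffding's inequality, all $n$ covariate vectors lie in $\mathcal G$ except with probability $ne^{-3M/4}$. Thus $Q_0$ is within $o(1)$ of the simulator's law in total variation. Likewise, $Q_m$ is within $o(1)$ of the true law averaged over good draws.

To compare $Q_{l-1}$ with $Q_l$, condition on all selected slots and edges except the $l$-th. Each half has $m+1$ free slots. Every triple $(j,k,e)$ therefore has conditional probability at most $(\nu/m)^2/(6M)\le3M^{-5}$.

Apply Lemma 6, taking $\boldsymbol\Omega$ to be $\mathbf V$ plus the other $m-1$ terms. It satisfies the eigenvalue bound on $\mathcal G$ by (S5). Take $c_{jke}$ to be the conditional probability of $(j,k,e)$ if $\sigma_j\sigma_k\sigma_e=-1$, and zero otherwise. Then $\|\mathbf c\|_2^2\le3M^{-5}$. Averaging over the conditioning and summing over $l$ gives

$$\|Q_m-Q_0\|_{\rm TV}\le Cmn\theta e^{Cn\theta^2}M^{-5/2}\le Cn\,e^{Cn/s^2}M^{-1/2}.$$

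Since $n\le c_0s^2\log p$, $s\le p^{1/10}$ and $M\asymp\sqrt p$, the right side is at most $Cp^{-1/20+Cc_0}\log p$. This tends to zero for small $c_0$, uniformly in $R$.

Run the estimator on the simulated data. By (6) and (S9), the event

$$\|\hat{\mathbf B}-\mathbf V\|^2\le4c_0p,\qquad\hat{\mathbf B}(\mathbf u)\succeq0\ \text{ whenever }\|\mathbf u\|_\infty\le1-c_0 \tag{S10}$$

has probability at least $1/2$ under the true law for every good draw. The event does not refer to the draw. It therefore has probability at least $1/3$ under the simulator when $M$ is large.

Define $\mathbf D=\hat{\mathbf B}-\mathbf V$ if the first condition in (S10) holds, and $\mathbf D=\mathbf 0$ otherwise. Then $\mathbf D=\mathbf D(R,\omega)$ is computable in polynomial time, where $\omega$ collects the random bits of the simulator and the estimator.

**Step 5.** We show that $\mathbf D$ correlates with the secret signs. Define a random vertex $\mathbf u^*$ as follows. Set $\mathbf z=\mathbf z^*$, and give the variables of each $\Psi_e^\pm$ their lexicographically first maximizing values. Independently for each variable, choose its shares uniformly subject to their product being that value. Unused covariates are independent uniform signs.

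Let $\mathbf x^*=(\boldsymbol\sigma,\mathbf C(\mathbf u^*)\boldsymbol\sigma)$, so that $\|\mathbf x^*\|_\infty\le1$. By (S3), $\bar\chi(\mathbf u^*)\ge(1-\eta)/2$. Hence (S6) gives

$$\mathbf x^{*\top}\mathbf V(\mathbf u^*)\mathbf x^*=\boldsymbol\sigma^\top\mathbf S(\mathbf u^*)\boldsymbol\sigma\le-b\eta M^2/2.$$

Put $\mathbf u^\circ=(1-c_0)\mathbf u^*$ and $c_1=b\eta/(4L)$. Since $\mathbf V$ is affine and $\|\mathbf V(\mathbf 0)\|_{\rm op}\le3$, we have $\mathbf x^{*\top}\mathbf V(\mathbf u^\circ)\mathbf x^*\le-c_1p$ for small $c_0$.

For an index $t=(i,k,I)$ with $i,k\in[p]$ and $|I|\le d$, define

$$T_t=\mathbb E_{\mathbf u^*}\Big[x_i^*x_k^*\prod_{h\in I}u_h^\circ\Big].$$

Then $\sum_tD_tT_t=\mathbb E_{\mathbf u^*}[\mathbf x^{*\top}\mathbf D(\mathbf u^\circ)\mathbf x^*]$, which is at least $c_1p$ on (S10). Consequently, for every $R$,

$$\mathbb E_\omega\Big(\sum_tD_tT_t\Big)^2\ge c_1^2p^2/3. \tag{S11}$$

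For a node $i$, let $j(i)$ be the core node on its cycle, and write $e(i)=e(j(i))$. Define

$$Z(t)=j(i)+j(k)+\sum_{e\in I\cap\mathcal E}e\ \in\mathbb F_2^{\mathcal V}.$$

The array $T$ has two properties.

(a) $T_t=0$ unless every covariate in $I\setminus\mathcal E$ appears on the cycle of $i$ or of $k$.

(b) $T_t=\sigma_{Z(t)}F_t$, where $|F_t|\le1$ and $F_t$ depends on $R$ only through $r_{e(i)}$ and $r_{e(k)}$.

Indeed, $x_i^*$ is $\sigma_{j(i)}$ times a function of the entries along its cycle. A cycle contains either all shares of a variable or none. The product of between 1 and $d$ shares of an absent variable is a uniform sign, independent of the remaining factors. The same is true of an unused covariate. This proves (a). For (b), note that the tests of $e$, the maximizing values of their variables, and the sign $\sigma_e$ depend on $R$ only through $r_e$.

Call $t=(i,k,I)$ and $t'=(i',k',I')$ *linked* if

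$$Z(t)+Z(t')\in\operatorname{span}\{e(i),e(k),e(i'),e(k')\}.$$

This relation is symmetric and does not depend on $R$. We claim that each $t$ is linked to at most $Cp$ indices $t'$ with $T_{t'}\ne0$.

Fix one of the $p$ choices of $i'$, and put $Y=Z(t)+j(i')$, a set of at most $2d+6$ vertices. Linking requires $j(k')+Y$ to be the set of odd-degree vertices of a subgraph with at most $d+4$ edges. If $v\in j(k')\setminus Y$, its component in that subgraph contains another odd-degree vertex. That vertex lies in the same copy as $v$, so it is not in $j(k')$ and must be in $Y$. Both vertices of $j(k')$ are thus within distance $d+4$ of $Y$. This leaves at most $C$ choices of $k'$.

Given $i'$ and $k'$, the sum of the edges in $I'\cap\mathcal E$ has at most 16 possible values. Since the girth exceeds $2d$, this sum determines $I'\cap\mathcal E$. By (a), there are at most $C$ choices of $I'\setminus\mathcal E$. This proves the claim.

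Using $|D_tD_{t'}|\le(D_t^2+D_{t'}^2)/2$, we conclude that, for small $c_0$,

$$\sum_{t,t'\text{ linked}}|D_tD_{t'}T_tT_{t'}|\le Cp\|\mathbf D\|^2\le4Cc_0p^2\le c_1^2p^2/6. \tag{S12}$$

**Final step.** We recover $w$. Expand the square in (S11), subtract (S12), and average over $R$. There are at most $p^4(q+1)^{2d}$ pairs of indices. Hence some pair $t,t'$ that is not linked satisfies

$$\mathbb E_{R,\omega}\Big[\frac{D_tD_{t'}}p\,T_tT_{t'}\Big]\ge\gamma:=\frac{c_1^2}{6p^3(q+1)^{2d}}.$$

Since $|D_tD_{t'}|\le p$, we may replace $D_tD_{t'}/p$ by a random sign $\Phi(R,\omega)$ with that conditional mean. The extra random bits are included in $\omega$.

Because the pair is not linked, linear algebra gives $y\in\mathbb F_2^{\mathcal V}$ that is orthogonal to $e(i),e(k),e(i'),e(k')$ and has $\langle y,Z(t)+Z(t')\rangle=1$. For $r\in\mathbb F_2^N$, let $R^r=(r_v+y_vr)_{v\in\mathcal V}$. By (b), replacing $R$ with $R^r$ multiplies $T_tT_{t'}$ by $(-1)^{\langle r,w\rangle}$. Also, $R^r$ has the same law as $R$. Therefore

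$$\mathbb E_{R,\omega}\Big|\mathbb E_r\big[\Phi(R^r,\omega)(-1)^{\langle r,w\rangle}\big]\Big|\ge\gamma.$$

With probability at least $\gamma/2$ over $(R,\omega)$, the inner absolute value is at least $\gamma/2$. In that case Lemma 4, applied to $r\mapsto\Phi(R^r,\omega)$, returns a list containing $w$ with probability at least $1/2$.

The algorithm tries every pair that is not linked, makes $\lceil4/\gamma\rceil$ independent attempts for each, and checks every candidate against $\varphi$. It runs in polynomial time and finds $w$ with probability at least $1-e^{-1}$. Lemma 2 gives NP = RP. □

### S1.3 Proofs of the Corollaries

*Proof of Corollary 1.* Parts 1 and 2 follow from Theorem 1. The "only if" in part 3 follows from Theorem 2.

Suppose that NP = RP. For a rational affine function, the existence of a vertex violating the constraints of $\mathcal K$ is an NP statement. By self-reduction, we can find such a vertex in randomized polynomial time, with exponentially small failure probability. Gaussian elimination then gives a violating vector, and hence a separating hyperplane.

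The set $\mathcal K$ lies in a ball of radius $2\Lambda\sqrt p$. Within the space of affine functions with constant diagonal, it contains a ball of radius $1/(2\sqrt{q+1})$ about $\mathbf I$. Given separation for such a body, the ellipsoid method minimizes a convex function over it to exponentially small tolerance in polynomial time (Grötschel et al., 1988).

Apply this to the distance from $\hat{\mathbf B}^{\rm las}$. The output is valid, because $\mathcal K$ has eigenvalue margin $1/(2\Lambda)$. Its distance from $\mathbf B$ is at most $2\|\hat{\mathbf B}^{\rm las}-\mathbf B\|+o(1)$, so it is successful by Theorem 1. □

*Proof of Corollary 2.* By Theorem 2, for infinitely many $p$ the bound (6) fails for some law in the class. Suppose that $\mathbf x^\top\hat{\mathbf B}(\mathbf u)\mathbf x<0$ with $\|\mathbf u\|_\infty\le1-c_0$. Let $\boldsymbol U'$ consist of independent signs with mean $\mathbf u$. Each value of each coordinate has probability at least $c_0/2$.

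The variable $Y=\mathbf x^\top\{\hat{\mathbf B}(\boldsymbol U')-\hat{\mathbf B}(\mathbf u)\}\mathbf x$ is a centered polynomial of degree at most $d$. Hypercontractivity (O'Donnell, 2014, Chapter 10) gives $\mathbb EY^4\le K(\mathbb EY^2)^2$ with $K=(18/c_0)^d$. By the Hölder and Cauchy–Schwarz inequalities,

$$\frac{(\mathbb EY^2)^{1/2}}{2\sqrt K}\le\frac{\mathbb E|Y|}2=\mathbb E\max(-Y,0)\le\big\{\mathbb EY^2\cdot\mathbb P(Y\le0)\big\}^{1/2}.$$

Thus $\mathbb P(Y\le0)\ge1/(4K)$, which also holds if $Y$ vanishes identically. On this event, $\hat{\mathbf B}(\boldsymbol U')$ has a negative eigenvalue. □
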